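# A Short Proof of the Low Phase-Rank Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Ringh, Qiu and Khong established a counterpart of the Schmidt–Mirsky theorem for the canonical phases of a matrix. When both $A$ and the error $E^{-1}AE^{-1}$ are positive-imaginary, it determines how small the phases of the error can be made, in any symmetric gauge, by a sectorial approximant $E$ with at most $r$ nonzero phases. In this paper, we prove that theorem in full by comparing two quadratic forms at a solution of $n-1$ homogeneous linear equations in $n$ unknowns. The proof starts from the decomposition that defines the phases, and it needs no majorization, interlacing theorem or perturbation argument. It also bounds each phase of the error separately. As a supplement, for every sectorial $A$ with phases in $(-\pi,\pi)$, we determine the infimum when the error is only required to be sectorial, and we show that this infimum need not be attained.

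**Keywords:** Matrix phase, phase-rank, sectorial matrix, Schmidt–Mirsky theorem

**2020 MSC:** 15A42, 15A45, 15A60

## 1. Introduction

Replacing a complicated matrix by one of small rank is a basic way to simplify a model. The Schmidt–Mirsky theorem [1], [2, Chap. IV] gives the exact cost of doing so: in every unitarily invariant norm, a best approximant of rank at most $r$ removes the $r$ largest singular values and leaves the others as the error. Its standard proof is a dimension count. Such an approximant vanishes on a subspace of codimension at most $r$, and there the error agrees with the original matrix.

Singular values describe the gains of a matrix. A sectorial matrix also has canonical phases, which go back to [3, 4, 5] and were studied systematically in [6]. Zhao, Ringh, Qiu and Khong [7] called the number of nonzero phases the phase-rank (prank), and measured the error of an approximant $E$ to $A$ by the phases of $E^{-1}AE^{-1}$. Their main theorem states that, if $A$ and the error are positive-imaginary, then a best approximant of prank at most $r$ removes the $r$ largest phases. Their proof estimates partial sums of phases through an auxiliary inequality for sums of sectorial matrices and two perturbation steps. A recent tensor version [8] is obtained by reduction to the matrix theorem.

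In this paper, we show that the dimension count works for phases as well. If $E$ has prank at most $r$, then $E$ and $E^*$ agree on a subspace of codimension at most $r$. For $x$ in this subspace, the quadratic form of $A$ at $x$ equals that of the error at $Ex$. One suitable choice of $x$ for each phase then proves the theorem. With an additional $2\times2$ construction, the same observation gives the optimal value for any sectorial $A$ with phases in $(-\pi,\pi)$, without a sign constraint on the error.

The counting technique is the classical one behind the Courant–Fischer theorem and Weyl's inequalities [9, Secs. 4.2–4.3]. Its use for phases is reflected in the minimax formulas of Horn and Steinberg [3, Lemma 8] and the interlacing theorem of Furtado and Johnson [5]; see also [6, Eq. (9) and Lemma 4.1]. The relevant subspace is already implicit in [7], as we explain in Section 3.3. Our contribution to the main theorem is to combine these ideas so that the rest of the original argument becomes unnecessary. All comparisons refer to the arXiv text of [7], whose proof is the only one we know; we have not been able to consult the full text of the journal version.

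Section 2 collects the definitions and three elementary facts. Section 3 states and proves the main theorem. Section 4 removes the sign constraints, with the proof deferred to Appendix A, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Basic Notation

We write $j=\sqrt{-1}$, and $\angle z\in(-\pi,\pi]$ for the principal argument of a nonzero $z\in\mathbb C$. The $i$th entry of a vector $x$ is $x_i$. The conjugate transpose of a matrix $A$ is $A^*$, its kernel is $\mathcal K(A)$, and $A>0$ means that $A$ is Hermitian positive definite.

A sector with opening less than $\pi$ is a convex cone. We use this in the following form.

**Fact 1.** Let $\alpha\le\beta<\alpha+\pi$. A combination of numbers $e^{j\theta_i}$, $\theta_i\in[\alpha,\beta]$, with nonnegative coefficients that are not all zero, is nonzero and has an argument in $[\alpha,\beta]$.

### 2.2. The Canonical Phases of a Matrix

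We call $A\in\mathbb C^{n\times n}$ *sectorial* if $x^*Ax\neq0$ for all $x\ne0$. Every such matrix has a *sectorial decomposition*

$$
A=T^*\operatorname{diag}\big(e^{j\phi_1(A)},\dots,e^{j\phi_n(A)}\big)T, \tag{1}
$$

with $T$ nonsingular, $\phi_1(A)\ge\dots\ge\phi_n(A)>\phi_1(A)-\pi$, and $(\phi_1(A)+\phi_n(A))/2\in(-\pi,\pi]$. The numbers $\phi_i(A)$ are uniquely determined by $A$ [3, 4], [6, Sec. 2]. They are its *phases*, and we collect them in the vector $\phi(A)$. This definition is all that we take from the theory of phases.

A sectorial matrix is *positive-imaginary*, written $A\in\mathcal C[0,\pi)$, if its phases lie in $[0,\pi)$. Expanding (1) gives the second fact.

**Fact 2.** For every $x\in\mathbb C^n$, we have $x^*Ax=\sum_{i=1}^n|(Tx)_i|^2e^{j\phi_i(A)}$.

Conversely, suppose that $\theta_1,\dots,\theta_n\in(-\pi,\pi)$ lie in an interval of length less than $\pi$. The same expansion and Fact 1 show that any matrix congruent to $\operatorname{diag}(e^{j\theta_1},\dots,e^{j\theta_n})$ is sectorial, with the $\theta_i$ as its phases.

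### 2.3. Symmetric Gauge Functions

A *symmetric gauge function* is a norm $\Phi$ on $\mathbb R^n$ that is unchanged by permutations and sign changes of the coordinates. In each coordinate it is convex and even, hence nondecreasing on $[0,\infty)$. This gives the third fact.

**Fact 3.** If $|u_i|\ge|v_i|$ for all $i$, then $\Phi(u)\ge\Phi(v)$.

## 3. Low Phase-Rank Approximation of Positive-Imaginary Matrices

In this section, we recall the problem posed in [7], prove the main theorem, and compare the proof with the original one.

### 3.1. Problem Formulation

**Definition 1** ([7]). The *phase-rank* $\operatorname{prank}(E)$ of a sectorial matrix $E$ is the number of indices $i$ with $\phi_i(E)\neq0$.

**Problem 1** (Low-Prank Approximation [7]). For a symmetric gauge function $\Phi$, a sectorial $A\in\mathbb C^{n\times n}$ and an integer $0\le r\le n$, minimize $\Phi(\phi(E^{-1}AE^{-1}))$ over all sectorial $E$ such that $\operatorname{prank}(E)\le r$ and $E^{-1}AE^{-1}$ is sectorial.

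The candidate solutions are the *$r$-half-truncations* of $A$, that is, the matrices

$$
\hat E=T^*\Lambda T,\qquad \Lambda=\operatorname{diag}\big(e^{j\phi_1(A)/2},\dots,e^{j\phi_r(A)/2},1,\dots,1\big), \tag{2}
$$

where $T$ comes from any decomposition (1). Their set is denoted by $\mathcal S_p(A,r)$.

### 3.2. Solution to the Problem for Positive-Imaginary Matrices

The following is [7, Thm. 1], together with the termwise bound (4).

**Theorem 1.** *Let $\Phi$ be a symmetric gauge function on $\mathbb R^n$, let $A\in\mathcal C[0,\pi)$ be $n\times n$, and let $0\le r\le n$. Then*

$$
\begin{aligned}
\min_E\big\{\Phi(\phi(E^{-1}AE^{-1}))\ \big|\ &E^{-1}AE^{-1}\in\mathcal C[0,\pi),\ E\text{ is sectorial},\ \operatorname{prank}(E)\le r\big\}\\
&=\Phi\big(0,\dots,0,\phi_{r+1}(A),\dots,\phi_n(A)\big),
\end{aligned} \tag{3}
$$

*and every $\hat E\in\mathcal S_p(A,r)$ is a minimizer. Moreover, every $E$ that is feasible in (3) satisfies*

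$$
\phi_k(E^{-1}AE^{-1})\ge\phi_{r+k}(A),\qquad k=1,\dots,n-r. \tag{4}
$$

*Proof.* Let $E$ be feasible and put $X=E^{-1}AE^{-1}$. Write the sectorial decompositions as $A=T^*D_AT$, $X=S^*D_XS$ and $E=R^*D_ER$. At most $r$ diagonal entries of $D_E$ differ from $1$, so $E-E^*=R^*(D_E-D_E^*)R$ has rank at most $r$.

Fix $1\le k\le n-r$. The conditions

$$
Ex=E^*x,\qquad (Tx)_i=0\ \text{ for } i>r+k,\qquad (SEx)_i=0\ \text{ for } i<k \tag{5}
$$

amount to at most $r+(n-r-k)+(k-1)=n-1$ homogeneous linear equations, so they have a solution $x\ne0$. Since $A=EXE$, the first condition gives

$$
x^*Ax=(E^*x)^*X(Ex)=(Ex)^*X(Ex). \tag{6}
$$

By Fact 2 and the other two conditions, this reads

$$
\sum_{i\le r+k}|(Tx)_i|^2e^{j\phi_i(A)}=\sum_{i\ge k}|(SEx)_i|^2e^{j\phi_i(X)}.
$$

The vectors $Tx$ and $SEx$ are nonzero, and all the phases lie in $[0,\pi)$. By Fact 1, the principal argument of the left side is at least $\phi_{r+k}(A)$, and that of the right side is at most $\phi_k(X)$. This proves (4). By Fact 3 and the symmetry of $\Phi$, it follows that $\Phi(\phi(X))$ is at least the right side of (3).

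Finally, any $\hat E=T^*\Lambda T$ as in (2) is sectorial with prank at most $r$, and

$$
\hat E^{-1}A\hat E^{-1}=T^{-1}\operatorname{diag}\big(1,\dots,1,e^{j\phi_{r+1}(A)},\dots,e^{j\phi_n(A)}\big)(T^{-1})^*.
$$

Thus $\hat E$ is feasible and attains the bound. $\square$

**Remark 1.** The lower bound used only that $E$ is nonsingular, that $\operatorname{rank}(E-E^*)\le r$, and that the error is positive-imaginary. The minimum in (3) is therefore the same over this larger class of approximants, which need not be sectorial.

### 3.3. Connections to the Original Proof

The proof in [7, App. A] uses the sectorial decomposition of $E$ to pass to an $(n-r)\times(n-r)$ block of a matrix congruent to the error. In our notation, this amounts to restricting the form $(Ex)^*X(Ex)$ to a subspace of $\mathcal K(E-E^*)$. Interlacing compares the block with $X$. To compare it with $A$, the block is split into two summands, which are perturbed until they are nonsingular and then handled by a lemma on partial sums of phases.

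Identity (6) shows why the splitting can be avoided: the block is also a restriction of the form $x^*Ax$. A second application of interlacing would thus give (4), and the system (5) makes both applications unnecessary. Table 1 lists what each proof needs beyond the decomposition (1).

| | Proof in [7] | Proof in Section 3.2 |
|---|---|---|
| Quantity bounded | Partial sums of phases | Each phase |
| Results on matrix phases | Interlacing; extremal formula for partial sums; bounds for sums and for eigenvalues of products | None |
| Passage to all $\Phi$ | Ky Fan's dominance theorem | Fact 3 |
| Limiting arguments | Two perturbations and continuity of phases | None |
| Case distinctions | On $r$ and on the length of the partial sum | None |

*Table 1: Ingredients of the two proofs of Theorem 1.*

## 4. Low Phase-Rank Approximation without Sign Constraints

It was shown in [7, Example 1] that formula (3) can fail when $A$ has phases of both signs. The argument above suggests the correct formula. The roles of $A$ and $X$ in (5) can be exchanged, so an approximant of prank at most $r$ can remove at most $r$ phases from each end of the list. It turns out that both ends can be cleared at once.

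Let $A$ be sectorial with $p$ positive and $q$ negative phases. Define $\tau\in\mathbb R^n$ by

$$
\tau_i=\begin{cases}0,& \text{if } i\le\min\{r,p\}\ \text{ or }\ i>n-\min\{r,q\},\\ \phi_i(A),&\text{otherwise.}\end{cases}
$$

**Theorem 2.** *Let $A\in\mathbb C^{n\times n}$ be sectorial with all phases in $(-\pi,\pi)$, let $\Phi$ be a symmetric gauge function, and let $0\le r\le n$. Then the infimum in Problem 1 is $\Phi(\tau)$. It is attained if $\phi_i(A)+\phi_{n+1-i}(A)\ne0$ for all $1\le i\le\min\{r,p,q\}$.*

*Proof.* See Appendix A. $\square$

**Corollary 1.** *For $A\in\mathcal C[0,\pi)$, formula (3) and the optimality of every $\hat E\in\mathcal S_p(A,r)$ remain valid when the error is only required to be sectorial.*

*Proof.* Here $q=0$, so $\Phi(\tau)$ is the right side of (3). By Theorem 1, each $\hat E$ attains this value. $\square$

**Example 1.** Let $r=1$. For $A=\operatorname{diag}(e^{j\pi/3},e^{-j\pi/4})$ and the maximum norm, an approximant with error below $0.23\pi$ is given in [7, Example 1]. By Theorem 2, the optimal error is zero and is attained.

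For $A=\operatorname{diag}(e^{j\delta},e^{-j\delta})$ with $0<\delta<\pi/2$, the infimum is again zero, but it is not attained. Indeed, suppose that $A=EXE$ with $X>0$, where $E$ has phases $0$ and $\theta$, so that $|\theta|<\pi$. Taking determinants gives $e^{2j\theta}=1$, and hence $\theta=0$. Then $E>0$ and $A>0$, which is false.

## 5. Conclusion and Future Directions

This paper derives the low phase-rank approximation theorem for positive-imaginary matrices from a dimension count, in which $\mathcal K(E-E^*)$ plays the part that $\mathcal K(E)$ plays in the Schmidt–Mirsky theorem. The same idea, with a $2\times2$ construction, gives the infimum in Problem 1 whenever the phases of $A$ lie in $(-\pi,\pi)$.

We have not treated matrices whose numerical range meets the negative real axis, where the choice of branch for the phases affects the objective. It would also be of interest to describe all minimizers, and to decide exactly when the infimum in Theorem 2 is attained.

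## Appendix A. Proof of Theorem 2

We first show that one nonzero phase of $E$ can cancel two phases of opposite signs and different moduli. The construction adapts the known formula for the geometric mean of two $2\times2$ positive definite matrices of determinant one [10, Sec. 4.1].

**Lemma 1.** *Let $0<|\theta|<\delta<\pi/2$ and $B=\operatorname{diag}(e^{j(\theta+\delta)},e^{j(\theta-\delta)})$. There is a sectorial $F$ with phases $\theta$ and $0$ such that $F^{-1}BF^{-1}>0$.*

*Proof.* For $s\ge1$, put

$$
B_0=\begin{bmatrix}e^{j\delta}&0\\0&e^{-j\delta}\end{bmatrix},\qquad P=\begin{bmatrix}s&\sqrt{s^2-1}\\ \sqrt{s^2-1}&s\end{bmatrix}>0,\qquad F=e^{j\theta/2}(B_0+P).
$$

The matrix $M=B_0P^{-1}$ has determinant $1$ and trace $2s\cos\delta$. By the Cayley–Hamilton theorem, $(M+I)^2=cM$ with $c=2+2s\cos\delta>0$. Multiplying on the right by $e^{j\theta}P$ gives $FP^{-1}F=cB$. Hence $F$ is nonsingular and $F^{-1}BF^{-1}=(cP)^{-1}>0$.

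Next, $B_0+P=H+jK$, where $H=P+(\cos\delta)I>0$ and $K=\operatorname{diag}(\sin\delta,-\sin\delta)$. The Hermitian matrix $H^{-1/2}KH^{-1/2}$ has trace $0$ and determinant $-\sin^2\delta/\det H$. Its eigenvalues are therefore $\pm\tan\eta$, where

$$
\tan\eta=\frac{\sin\delta}{\sqrt{1+2s\cos\delta+\cos^2\delta}},\qquad 0<\eta<\frac\pi2 .
$$

Thus $B_0+P$ is congruent to $\operatorname{diag}(1+j\tan\eta,\,1-j\tan\eta)$, and $F$ is sectorial with phases $\theta/2\pm\eta$. As $s$ ranges over $[1,\infty)$, the angle $\eta$ ranges over $(0,\delta/2]$. Choosing $\eta=|\theta|/2$ completes the proof. $\square$

*Proof of Theorem 2.* We begin with the lower bound. It is trivial for $r=n$, since then $\tau=0$. Let $r<n$, let $E$ be feasible for Problem 1, and define $X$, $T$ and $S$ as in the proof of Theorem 1.

For nonzero $x\in\mathcal K(E-E^*)$, the common value in (6) has exactly one argument $a(x)\in[\phi_n(A),\phi_1(A)]$ and exactly one argument $b(x)\in[\phi_n(X),\phi_1(X)]$, by Facts 1 and 2. The difference $b(x)-a(x)$ is a multiple of $2\pi$. It varies by less than $2\pi$, so it equals $2\pi\ell$ for a fixed integer $\ell$.

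A nonzero solution of (5) has $a(x)\ge\phi_{r+k}(A)$ and $b(x)\le\phi_k(X)$. Exchanging $Tx$ and $SEx$ in (5) yields a nonzero vector with $a(x)\le\phi_k(A)$ and $b(x)\ge\phi_{r+k}(X)$. Hence

$$
\phi_k(X)\ge\phi_{r+k}(A)+2\pi\ell,\qquad \phi_{r+k}(X)\le\phi_k(A)+2\pi\ell,\qquad k=1,\dots,n-r. \tag{A.1}
$$

The nonzero entries of $\tau$ are the positive numbers $\phi_{r+k}(A)$, $1\le k\le p-r$, and the negative numbers $\phi_k(A)$, $n-q<k\le n-r$. There are at most $n-r$ of them, each of modulus less than $\pi$.

If $\ell=0$, then (A.1) matches these entries with distinct phases of $X$ that have the same sign and no smaller modulus. If $\ell\ne0$, then (A.1) shows that at least $n-r$ phases of $X$ have modulus greater than $\pi$. In both cases, Fact 3 and the symmetry of $\Phi$ give $\Phi(\phi(X))\ge\Phi(\tau)$.

We turn to the upper bound. Replacing $(A,E)$ by $(T^*AT,T^*ET)$ changes both $E$ and the error by a congruence, so we may assume that $A$ is diagonal and unitary. Put $m=\min\{r,p,q\}$. For $i=1,\dots,m$, group the indices $i$ and $n+1-i$ into a $2\times2$ block with phases $\theta_i\pm\delta_i$. These two phases have opposite signs and differ by less than $\pi$, so $|\theta_i|<\delta_i<\pi/2$. Define a block diagonal $E$ as follows.

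- On a block $B$ with $\theta_i\neq0$, use the matrix $F$ of Lemma 1. Both phases of the error are then $0$.
- On a block $B$ with $\theta_i=0$, use the matrix $F$ that Lemma 1 gives for $e^{j\varepsilon}B$, where $0<\varepsilon<\delta_i$. Both phases of the error are then $-\varepsilon$.
- At each remaining index $i$, use the scalar $e^{j(\phi_i(A)-\tau_i)/2}$. The phase of the error is then $\tau_i$.

All blocks of $E$ have phases in $(-\pi/2,\pi/2)$, so $E$ is sectorial. Moreover,

$$
\operatorname{prank}(E)=m+(\min\{r,p\}-m)+(\min\{r,q\}-m)\le r,
$$

because $m$ is the smaller of $\min\{r,p\}$ and $\min\{r,q\}$.

All blocks of the error have phases in $[\min\{0,\phi_n(A)\},\max\{0,\phi_1(A)\}]$, a subinterval of $(-\pi,\pi)$ of length less than $\pi$. Thus the error is sectorial and $E$ is feasible. If no $\theta_i$ vanishes, the objective equals $\Phi(\tau)$. Otherwise, it tends to $\Phi(\tau)$ as $\varepsilon\to0$. Since $2\theta_i=\phi_i(A)+\phi_{n+1-i}(A)$, the theorem follows. $\square$
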